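# The Worst-Case Price of Pure Privacy in Exact Compression of Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson private representation (PPR) simulates any $\varepsilon$-differentially private mechanism exactly and is $2\alpha\varepsilon$-private against the decoder. Its length bound, however, has an additive term of order $1/(\alpha-1)$. We show that no compressor avoids this term in the worst case. For fixed $\varepsilon>0$ and $\alpha>1$, as the mutual information $I$ tends to infinity, the optimal worst-case expected length is
$$I+\ln I+\frac1{\alpha-1}-\ln\frac{\alpha}{\alpha-1}$$
nats, up to a term that eventually lies in $[-2\varepsilon-o(1),\,0.43]$. Lengths here are real-valued, and rounding adds at most one bit. The lower bound holds for pure central privacy on binary databases, even if the compressor is designed for the mechanism. PPR comes within $1+2\varepsilon$ nats of it, and a variant with uniform noise gives the upper bound. For metric privacy over arbitrary finite metrics, the asymptotic gap is below $0.61$ bits. For general neighbor relations and $I\le 1/(9(\alpha-1))$, we also prove a lower bound of order $\sqrt{I/(\alpha-1)}-O(1+\varepsilon)$. The lower bounds do not cover local or approximate privacy.

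## 1 Introduction

The output of a differentially private (DP) mechanism [2] is mostly noise, so writing it down can take far more bits than it reveals about the data. With shared randomness, an encoder can instead send a short message from which the decoder produces a sample of the correct distribution. The decoder then sees the message and the shared randomness as well as the sample. The privacy guarantee must cover all of them.

Liu, Chen, Özgür and Li [1] gave a general exact compressor of this kind, the Poisson private representation (PPR). For every $\alpha>1$, it turns an $\varepsilon$-DP mechanism into a $2\alpha\varepsilon$-DP message. Their length bound consists of the mutual information $I$, a logarithmic term, and an overhead of about $2.54/(\alpha-1)$ nats when $\alpha\le3$. This overhead comes from the heavy tail of the index that PPR selects. One might hope that a different selection rule would reduce it to $O(\log\frac1{\alpha-1})$, or remove it. How much of this trade-off is forced on every exact compressor?

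### Our contribution

We show that almost all of it is forced, for pure privacy, worst-case mechanisms and large $I$. The trade-off is governed by
$$g(\alpha):=\frac1{\alpha-1}-\ln\frac{\alpha}{\alpha-1}.$$

**A converse for every $\alpha$.** Fix $\varepsilon$ and $\alpha>1$, and let $I\to\infty$. There are $\varepsilon$-DP mechanisms on binary databases, with mutual information at most $I$, for which every exact $2\alpha\varepsilon$-private compressor needs $I+\ln I+g(\alpha)-2\varepsilon-o(1)$ nats (Theorem 4.3). The shared randomness, encoder and running time are unrestricted.

**A matching upper bound.** With real-valued codeword lengths, PPR needs at most $I+\ln I+g(\alpha)+1+o(1)$ nats. Replacing its exponential variables by uniform ones lowers the constant $1$ to $1-\gamma<0.43$ (Theorem 4.2). For fixed $\varepsilon$, the best privacy multiplier available with a large asymptotic overhead of $s$ nats is therefore $2+2/(s+\ln s+O(1))$.

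**Small mutual information.** For general neighbor relations, the worst-case length grows at least like $(\alpha-1)^{-1/2}$ as $\alpha\downarrow1$, for every fixed $I>0$ and $\varepsilon$ (Theorem 6.1).

**Notations.** Information and length are in nats. We write $\gamma\approx0.5772$ for Euler's constant, $\psi$ for the digamma function, $\beta:=\alpha-1$, and $P_x:=P_{Z|X}(\cdot|x)$.

## 2 Related Work

**Compression of DP mechanisms.** Feldman and Talwar [3] and Shah et al. [4] compress local randomizers approximately. Shahmiri, Ling and Li [5] treat the scalar Laplace mechanism exactly. PPR [1] is exact for all mechanisms, and its step-limited version [6] has the same length bound. The converse quoted in [1] is the mutual information bound, which does not involve $\alpha$.

Bang and Lee [7] prove lower bounds for exact fixed-length simulation of a randomized response channel with no increase in its local privacy parameter. Their proof, like ours, examines inputs chosen after the shared randomness is fixed. For their channel, any fixed positive slack in privacy makes the cost bounded. We quantify the cost that remains when the privacy parameter may more than double.

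**Channel simulation.** Without privacy, $I+\ln(I+1)+O(1)$ nats suffice [10], sharpening [8]. The logarithmic term is needed in the worst case [9, 10]. Our converse shows that this term and $g(\alpha)$ must be paid together.

**Private selection.** PPR applies the exponential mechanism [11] to the points of a Poisson process. Our variant applies permute-and-flip [12] instead, in the noisy-max form of Ding et al. [13]. Liu and Talwar [14] use a packing argument to show that selection from private candidates loses a factor of two. Our converse starts from the same idea of summing group privacy inequalities over outcomes (see also [15]). We apply it at many distances at once, to a set of outcomes determined by the code, and obtain a tail bound for the codeword length.

## 3 Preliminaries

Let $\mathcal X$ and $\mathcal Z$ be finite, and let $\mathcal X$ carry a symmetric neighbor relation. A mechanism is *$\varepsilon$-DP* if $P_x(A)\le e^\varepsilon P_{x'}(A)$ for all neighbors $x,x'$ and events $A$. By *binary databases* we mean $\mathcal X=\{0,1\}^n$, with neighbors differing in one bit.

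**Definition 3.1 (Compressor).** A compressor consists of:

- shared randomness $W$, independent of $X$;
- a randomized encoder mapping $(X,W)$ to a message $K$ in a countable set;
- a decoder computing $Z$ from $(W,K)$;
- lengths $|k|_w$ satisfying $\sum_k e^{-|k|_w}\le1$ for every $w$.

It is *exact* if $Z\sim P_x$ on every input $x$. It is *$\varepsilon'$-private* if $x\mapsto(W,K)$ is $\varepsilon'$-DP. Its *cost* is $\mathbb E|K|_W$.

Any randomness of the decoder can be placed in $W$. By Kraft's inequality, prefix-free codes are covered, with one bit counted as $\ln2$ nats. Conversely, any such lengths can be rounded to a prefix-free code at a price of at most one bit.

**Definition 3.2 (Worst-case cost).** For a mechanism and an input distribution, take the infimum of the cost over exact $2\alpha\varepsilon$-private compressors. Let $L(I,\varepsilon,\alpha)$ be the supremum of this quantity over all $\varepsilon$-DP mechanisms and input distributions with $I(X;Z)\le I$. Define $L_{\rm bin}(I,\varepsilon,\alpha)$ in the same way, allowing only uniformly distributed binary databases, of any size.

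Clearly $L_{\rm bin}\le L$, and both are nonincreasing in $\alpha$.

For a given compressor, let $q_w(z|x)$ be the probability of output $z$ given $X=x$ and $W=w$. Let $\ell_w(z)$ be the least length of a message decoding to $z$, or $\infty$ if there is none. The cost is at least $\mathbb E\,\ell_W(Z)$. If the compressor is $2\alpha\varepsilon$-private, then for almost every $w$,
$$\sum_z e^{-\ell_w(z)}\le1,\qquad q_w(z|x)\le e^{2\alpha\varepsilon t}\,q_w(z|x'),\tag{1}$$
whenever $x$ and $x'$ are joined by at most $t$ neighbor steps. The second inequality holds because the law of $W$ does not depend on the input.

## 4 Near-Optimality of the Poisson Private Representation

**Definition 4.1 (PPR [1] and uniform PPR).** Fix $\alpha>1$ and a distribution $Q$ with $P_x\ll Q$ for all $x$.

1. The shared randomness is an i.i.d. sequence $Z_1,Z_2,\ldots\sim Q$.
2. The encoder privately draws a rate-one Poisson process $T_1<T_2<\cdots$ and i.i.d. variables $V_1,V_2,\ldots$. With $r=\mathrm dP_x/\mathrm dQ$, it sends
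$$K=\operatorname*{argmin}_i\ T_iV_i^{1/\alpha}/r(Z_i).$$
3. The decoder outputs $Z_K$.

Taking $V_i\sim\mathrm{Exp}(1)$ gives PPR. We call the scheme with $V_i\sim\mathrm{Unif}(0,1)$ *uniform PPR*.

We first sharpen the length bound of [1, Theorem 4.3]. The proof is in Appendix A.

**Theorem 4.2 (Upper bound).** *Both schemes are exact, and they are $2\alpha\varepsilon$-private if the mechanism is $\varepsilon$-DP. For every $I\ge1$, there are lengths depending only on $I$ such that, on each input $x$,*
$$\mathbb E|K|\le\Big(1+\frac1I\Big)\big(D(P_x\Vert Q)+\eta+2I^{-1/4}\big)+2\ln(\sqrt I+1).$$
*For uniform PPR, $\eta=g(\alpha)-\gamma$. For PPR,*
$$\eta=-\gamma-\ln\Gamma(1-1/\alpha)-\psi(1-1/\alpha)/\alpha\ \in\ \big(g(\alpha)-\gamma,\ g(\alpha)\big).$$

Letting $Q$ approach $P_Z$ and averaging over $x$ gives cost at most $I+\ln I+\eta+1+o(1)$ when $I(X;Z)\le I$. Our main result says that no compressor does much better. It is proved in Appendices B–D.

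**Theorem 4.3 (Optimal trade-off).** *For every $\varepsilon>0$ and $\alpha>1$,*
$$\liminf_{I\to\infty}\big(L_{\rm bin}(I,\varepsilon,\alpha)-I-\ln I\big)\ \ge\ g(\alpha)-2\varepsilon,$$
$$\limsup_{I\to\infty}\big(L(I,\varepsilon,\alpha)-I-\ln I\big)\ \le\ g(\alpha)+1-\gamma.$$

The idea of the lower bound is as follows. The hard mechanism outputs $z$ with probability roughly proportional to $e^{f_z(x)}$, for certain scores $f_z(x)$. Fix the shared randomness, and list the outputs whose codewords are not extremely long. Starting from a random database, move to a database $\bar X$ in which every listed score is lower by $u/2$.

For each listed $z$, this one database $\bar X$ is within $u/(2\varepsilon)$ steps of a database $X^z$ in which $z$ is lower by $u$ and the other listed scores are unchanged. The output probabilities at $\bar X$ sum to one. Privacy therefore forces $\sum_zq_w(z|X^z)$ to be at least about $e^{-\alpha u}$.

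A score that is lower by $u$ is about $e^u$ times more common. So with probability about $e^{-(\alpha-1)u}$, the encoder uses a codeword suited to a score $u$ higher than the actual one, which wastes $u$ nats. Integrating over $u$ gives the term $1/(\alpha-1)$.

The leading term is already tight once $I\gg1/(\alpha-1)$. The trade-off can also be inverted. Both statements are proved in Appendix D.

**Theorem 4.4 (Multipliers near two).** *Fix $\varepsilon>0$. If $\alpha\downarrow1$ and $(\alpha-1)I\to\infty$, then both $L$ and $L_{\rm bin}$ equal*
$$I+\ln I+\frac{1+o(1)}{\alpha-1}.$$

**Corollary 4.5 (Best multiplier for a given overhead).** *Fix $\varepsilon>0$. Let $\alpha^*(s)$ be the infimum of those $\alpha>0$ for which $\limsup_{I\to\infty}(L(I,\varepsilon,\alpha)-I-\ln I)\le s$. As $s\to\infty$,*
$$2\alpha^*(s)=2+\frac{2}{s+\ln s+O(1)}.$$
*The same holds with $L_{\rm bin}$ in place of $L$.*

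## 5 Applications to Metric Privacy

A mechanism is $\varepsilon\cdot d_{\mathcal X}$-private [16] if $P_x(A)\le e^{\varepsilon d_{\mathcal X}(x,x')}P_{x'}(A)$ for all $x,x',A$. Define $L_{\rm met}$ as in Definition 3.2, using such mechanisms on arbitrary finite metric spaces and $2\alpha\varepsilon\cdot d_{\mathcal X}$-private compressors. The loss of $2\varepsilon$ then disappears.

**Corollary 5.1.** *For fixed $\varepsilon>0$ and $\alpha>1$, as $I\to\infty$,*
$$g(\alpha)-o(1)\le L_{\rm met}(I,\varepsilon,\alpha)-I-\ln I\le g(\alpha)+1-\gamma+o(1).$$

The proof is in Appendix D. The gap of $1-\gamma$ nats is less than $0.61$ bits. The table evaluates the limiting bounds on the overhead, in nats. Its last column is the additive term of [1, Theorem 4.3], before any coding constant.

| $\alpha$ | Lower bound | Uniform PPR | PPR | Term in [1] |
|---|---|---|---|---|
| 1.01 | 95.38 | 95.81 | 96.37 | 253.95 |
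| 1.1 | 7.60 | 8.02 | 8.47 | 25.40 |
| 1.5 | 0.90 | 1.32 | 1.53 | 5.08 |
| 2 | 0.31 | 0.73 | 0.83 | 2.54 |

## 6 Mechanisms with Small Mutual Information

The running time of PPR limits it to small $I$ in practice. The guarantees of [1] hold for every symmetric neighbor relation. In that generality, a polynomial dependence on $1/(\alpha-1)$ is unavoidable for small $I$ too. The proof is in Appendix E.

**Theorem 6.1.** *If $\varepsilon>0$, $\alpha>1$ and $0<I\le\frac1{9(\alpha-1)}$, then*
$$L(I,\varepsilon,\alpha)\ge\frac17\sqrt{\frac I{\alpha-1}}-\frac\varepsilon2-1.$$

Letting $\alpha\downarrow1$ shows that $L(I,\varepsilon,1)=\infty$ for every $I>0$. Thus even a multiplier of exactly two admits no length bound in terms of $I$ and $\varepsilon$.

## 7 Limitations

Our lower bounds concern worst-case mechanisms, and the examples have very large alphabets. Particular mechanisms may be much cheaper to compress. The proofs use pure group privacy along long paths of neighbors. They give no lower bound for local DP, where all inputs are neighbors, or for $(\varepsilon,\delta)$-DP with fixed $\delta$.

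Theorem 6.1 is proved for a general neighbor relation and not for binary databases. For fixed $I$, it leaves a gap between the orders $(\alpha-1)^{-1/2}$ and $(\alpha-1)^{-1}$.

## 8 Conclusion

For pure central and metric privacy and large mutual information, we determined the worst-case cost of exact compression up to an additive constant independent of $\alpha$. PPR attains this trade-off for every $\alpha>1$, so its $1/(\alpha-1)$ overhead cannot be removed by a better general construction. The exact constant and the correct order for bounded $I$ remain open.

## Appendix A: Proof of Theorem 4.2

Exactness and privacy of PPR are due to [1]. We treat both noise distributions together.

**Exactness.** Put $S_i=T_iV_i^{1/\alpha}/r(Z_i)$ and $a=\mathbb E V^{-1/\alpha}<\infty$. By the marking and mapping theorems [17], the points $(Z_i,V_i,S_i)$ with $r(Z_i)>0$ form a Poisson process of intensity
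$$P_x(\mathrm dz)\cdot v^{-1/\alpha}P_V(\mathrm dv)\cdot\mathrm ds.$$
Hence $Z_K,V_K,S_K$ are independent, $Z_K\sim P_x$, $V_K$ has law $a^{-1}v^{-1/\alpha}P_V(\mathrm dv)$, and $S_K$ is exponential with rate $a$.

**Privacy.** Condition on all variables except $V_k$. Up to a null set, $K=k$ exactly when
$$V_k<\big(r(Z_k)/T_k\big)^\alpha\min_{i\ne k}V_i\big(T_i/r(Z_i)\big)^\alpha.$$
Passing to a neighbor multiplies this threshold by at most $e^{2\alpha\varepsilon}$. The distribution function of $V$ is concave on $[0,\infty)$ and vanishes at $0$. So the conditional probability is also multiplied by at most $e^{2\alpha\varepsilon}$. Averaging over the private variables proves the claim. The same argument works for metric privacy, with $\varepsilon d_{\mathcal X}(x,x')$ in place of $\varepsilon$.

**The constant $\eta$.** Since $T_K=r(Z_K)S_KV_K^{-1/\alpha}$,
$$\mathbb E\ln T_K=D(P_x\Vert Q)+\eta,\qquad \eta:=-\gamma-\ln a-\alpha^{-1}\mathbb E\ln V_K.$$
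For uniform $V$, we have $a=\alpha/\beta$ and $\mathbb E\ln V_K=-\alpha/\beta$. Thus $\eta=g(\alpha)-\gamma$.

For exponential $V$, put $y=1-1/\alpha$. Then $a=\Gamma(y)$ and $\mathbb E\ln V_K=\psi(y)$, which gives the stated formula. By the recurrences for $\Gamma$ and $\psi$,
$$\eta-g(\alpha)+\gamma=-\ln\Gamma(1+y)-(1-y)\psi(1+y).$$
The right side has derivative $-(1-y)\psi'(1+y)<0$. It equals $\gamma$ at $y=0$ and $0$ at $y=1$, which proves the stated range.

**Length.** As in [1], condition on the selected point. The other points form a Poisson process with the original intensity restricted to $\{S>S_K\}$. Hence $\mathbb E[K-1\mid T_K]\le T_K$.

Let $\tau=I^{-1/2}$. Jensen's inequality, $T_K\ge T_1$ and $\ln(1+y)\le\sqrt y$ give
$$\mathbb E\ln(K-1+\tau)\le\mathbb E\ln T_K+\mathbb E\sqrt{\tau/T_1}=\mathbb E\ln T_K+\sqrt{\pi\tau}.$$
Give message $k$ the length $(1+1/I)\ln(k-1+\tau)+\ln\zeta$, where
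$$\zeta=\sum_{j\ge0}(j+\tau)^{-1-1/I}\le\tau^{-1-1/I}+1+I\le(\sqrt I+1)^2.$$
The last step uses $I^{1/(2I)}\le2$. These lengths satisfy Kraft's inequality and give the claimed bound. ∎

## Appendix B: The Hard Mechanism

Fix $\varepsilon>0$ and $\lambda>1$. Let $\nu$ be the law on $\varepsilon\mathbb Z$ whose distribution function at $v\in\varepsilon\mathbb Z$ is $\exp(-e^{-\lambda v})$. Then
$$e^{\lambda v}\nu(v)=\int_1^{e^{\lambda\varepsilon}}\exp(-ye^{-\lambda v})\,\mathrm dy\quad\text{is increasing in }v.\tag{2}$$
Define
$$\Lambda=\sum_ve^v\nu(v),\qquad \mu(v)=\frac{e^v\nu(v)}\Lambda,\qquad m=\sum_vv\mu(v),\qquad I_\lambda=m-\ln\Lambda.$$

### B.1 The score of one output

For large $d$, put
$$\rho=e^{-\lambda\varepsilon},\qquad k_d=\Big\lceil \frac d{1+\rho}\Big\rceil,\qquad J=\Big\lfloor\frac1{\Pr(\mathrm{Bin}(d,1/2)>k_d)}\Big\rfloor.$$
Let $\Omega=(\mathbb F_2^d)^J$, viewed as $J$ blocks of $d$ bits. The *height* of a state $\theta\in\Omega$ is the largest Hamming weight of its blocks. Its *score* is $f(\theta)=\varepsilon(\mathrm{height}(\theta)-k_d)$.

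A *move* is an element of $\Omega$ with at most one nonzero bit in each block. Moves span $\Omega$, and adding a move changes the score by at most $\varepsilon$. Let $\nu_d$ be the law of the score of a uniform state. Define $\Lambda_d,\mu_d,m_d$ from $\nu_d$ as above.

**Lemma B.1.** *For a uniform state and every real $y$, $\Pr(f>y)\le e^{-\lambda(y-\varepsilon)}$. As $d\to\infty$, $\nu_d\to\nu$ in distribution, $\Lambda_d\to\Lambda$ and $m_d\to m$.*

*Proof.* The ratio of the binomial probabilities at $i+1$ and $i$ is $(d-i)/(i+1)$. It is at most $\rho$ for $i\ge k_d$, and tends to $\rho$ when $i-k_d$ is fixed. Put $\pi_j=\Pr(\mathrm{Bin}(d,1/2)>k_d+j)$. Then $\pi_j\le\rho^j\pi_0$ for $j\ge0$, and $\pi_j/\pi_0\to\rho^j$ for each integer $j$.

Since $1/(1+\rho)>1/2$, we have $\pi_0\to0$. Hence $J\pi_0\to1$, and $J\pi_0\le1$. It follows that
$$\Pr(f\le j\varepsilon)=(1-\pi_j)^J\to\exp(-\rho^j).$$
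Also $\Pr(f>j\varepsilon)\le\rho^j$, by a union bound for $j\ge0$ and trivially for $j<0$. Taking $j=\lfloor y/\varepsilon\rfloor$ gives the tail bound. The remaining limits follow by dominated convergence, because $\lambda>1$ and
$$\nu_d(v)\le\min\{1,e^{-\lambda(v-\varepsilon)}\}.\tag{3}$$
∎

**Lemma B.2 (Descent).** *For $2\le i\le d$, a uniform state of height $i$ and a uniform state of height $i-1$ can be coupled so that they differ by a move.*

*Proof.* The distribution function of $\mathrm{Bin}(d,1/2)$ is log-concave on $\{0,\ldots,d\}$. Let $\varphi$ interpolate its logarithm linearly, and extend the first linear piece to $(-\infty,0]$. Then $\varphi$ is strictly increasing and concave on $(-\infty,d]$.

Let $Y_1,\ldots,Y_J$ be i.i.d. with distribution function $e^\varphi$. The numbers $\max\{\lceil Y_j\rceil,0\}$ are distributed as the block weights of a uniform state. Put $Y^*=\max_jY_j$ and $E_j=\varphi(Y^*)-\varphi(Y_j)\ge0$. The variables $-\varphi(Y_j)$ are i.i.d. $\mathrm{Exp}(1)$, so $(E_j)_j$ is independent of $Y^*$ by memorylessness.

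Height $i$ corresponds to $Y^*\in(i-1,i]$. Given this event, $i-Y^*$ has density proportional to $e^{-J\sigma_iy}$ on $[0,1)$, where $\sigma_i$ is the slope of $\varphi$ on $(i-1,i)$. Since $\sigma_{i-1}\ge\sigma_i$, the corresponding variable for height $i-1$ is stochastically smaller. We can therefore couple the two conditioned maxima $Y^*$ and $\tilde Y^*$ so that $0\le Y^*-\tilde Y^*\le1$.

Use the same $(E_j)_j$ for both, setting
$$Y_j=\varphi^{-1}(\varphi(Y^*)-E_j),\qquad\tilde Y_j=\varphi^{-1}(\varphi(\tilde Y^*)-E_j).$$
As $\varphi^{-1}$ is increasing and convex, $0\le Y_j-\tilde Y_j\le Y^*-\tilde Y^*\le1$. Thus every block weight drops by $0$ or $1$.

Draw the blocks of the first state independently and uniformly with their given weights. In each block whose weight drops, erase a uniformly chosen nonzero bit. The resulting blocks are independent and uniform given their weights, so both states have the required laws. ∎

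### B.2 From states to databases

Fix an integer $N$, and let $\mathcal Z=\{0,1\}^b$ with $b\ge N$. Let $\mathcal H$ be the set of maps from $\mathcal Z$ to moves that depend on at most $N$ of the $b$ coordinates. For fixed $d$ and $N$, its size is $n=O(b^N)$.

A database $x\in\{0,1\}^{\mathcal H}$ has one bit for each such map. Given offsets $\omega_z\in\Omega$, define
$$\theta_z(x)=\omega_z+\sum_{h\in\mathcal H}x_h\,h(z),\qquad f_z(x)=f(\theta_z(x)),\qquad P_x(z)\propto\exp\big((1-b^{-1/2})f_z(x)\big).$$

**Lemma B.3.** *Fix $d$ and $N$. The offsets can be chosen so that the mechanism is $\varepsilon$-DP for all large $b$, and the following limits hold uniformly in $x$ as $b\to\infty$: the law of $f_Z(x)$ for $Z\sim P_x$ tends to $\mu_d$, and $D(P_x\Vert\mathrm{Unif}(\mathcal Z))\to m_d-\ln\Lambda_d$.*

*Proof.* Draw the offsets independently and uniformly. For each $x$, the $2^b$ scores are then i.i.d. with law $\nu_d$. By Hoeffding's inequality, the probability that some $x$ has some score frequency farther than $1/b$ from its value under $\nu_d$ is at most
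$$2^{n+1}(d+1)\exp(-2^{b+1}/b^2).$$
This tends to zero, because $n$ is polynomial in $b$. Fix offsets for which no such deviation occurs.

Scores lie in a fixed finite set, so both limits follow. Moreover, any two normalizing constants have ratio $e^{O(1/b)}$. Flipping a database bit adds a move to each state. The privacy loss is therefore at most $(1-b^{-1/2})\varepsilon+O(1/b)$, which is at most $\varepsilon$ for large $b$. ∎

**Lemma B.4 (A common midpoint).** *Let $X$ be a uniform database. Each $f_z(X)$ has law $\nu_d$. Moreover, let $\mathcal S\subseteq\mathcal Z$ have at most $N$ elements, let $t\ge1$ be an integer, and put $u=2t\varepsilon$. There are random databases $\bar X$ and $(X^z)_{z\in\mathcal S}$ such that:*

1. *$\bar X$ is within Hamming distance $t$ of $X$ and of every $X^z$.*
2. *If $v\ge\varepsilon(1-k_d)$ and $\nu_d(v+u)>0$, then given $f_z(X)=v+u$, the database $X^z$ is uniform on $\{x:f_z(x)=v\}$.*

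*Proof.* At most $N-1$ coordinates suffice to separate the points of $\mathcal S$, since each new coordinate can be chosen to split a class. So every assignment of moves to $\mathcal S$ extends to some $h\in\mathcal H$. Fix one extension for each assignment. Since moves span $\Omega$, the affine map $\Theta(x)=(\theta_z(x))_{z\in\mathcal S}$ is onto $\Omega^{\mathcal S}$. Thus $\Theta(X)$ is uniform. Applying this to singletons proves the first assertion.

For each $z\in\mathcal S$ whose state has height at least $2t+1$, apply the transition kernel of Lemma B.2 a total of $2t$ times, starting from $\theta_z(X)$ and using fresh randomness. Call the successive moves $s_{z,1},\ldots,s_{z,2t}$. For the other $z\in\mathcal S$, let all moves be zero.

Obtain $\bar X$ from $X$ by $t$ bit flips, where the $i$th flip adds $s_{z,i}$ to the state of every $z\in\mathcal S$. Obtain $X^z$ from $\bar X$ by $t$ more flips, where the $i$th adds $s_{z,t+i}$ to the state of $z$ and $s_{z',i}$ to the state of every other $z'\in\mathcal S$. This proves (1).

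Addition is modulo two, so the states of all $z'\in\mathcal S\setminus\{z\}$ return to their original values, while $z$ completes its descent. Given $f_z(X)=v+u$, the vector $\Theta(X^z)$ is therefore uniform among vectors whose $z$th entry has score $v$.

Finally, given $\Theta(X)$ and all the moves, $X$ is uniform on a fiber of $\Theta$, and $X^z$ is a fixed translate of $X$. So $X^z$ is uniform on its own fiber. All fibers have the same size, which proves (2). ∎

## Appendix C: A Non-Asymptotic Converse

**Proposition C.1.** *Let $\varepsilon>0$, $\alpha>1$, $\lambda>1$, $p\in(0,1)$ and $I>I_\lambda$. For every integer $T\ge1$,*
$$L_{\rm bin}(I,\varepsilon,\alpha)\ge\lambda m+\ln p-p-\lambda\varepsilon+2\lambda\varepsilon\sum_{t=1}^TG(2t\varepsilon),$$
*where*
$$G(u)=1-e^{(\lambda-1)u}\big(1-(1-p)e^{-\beta u}\big).$$

*Proof.* We may assume the left side is finite. Let $C$ be any larger number. Fix $B>0$, put $N=\lceil e^B\rceil$, and take the mechanism of Lemma B.3 with $X$ uniform. In this proof, $o(1)$ denotes a quantity that does not depend on the compressor and vanishes when first $b\to\infty$ and then $d\to\infty$.

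Since $I(X;Z)\le\max_xD(P_x\Vert\mathrm{Unif})=I_\lambda+o(1)$, the mechanism eventually has an exact $2\alpha\varepsilon$-private compressor of cost at most $C$. Put $c=\lambda\varepsilon-\ln p$, and define
$$\Delta_z(x)=\ell_W(z)+c-\lambda f_z(x),\qquad\Delta=\Delta_Z(X),\qquad F=f_Z(X).$$
By exactness and Lemmas B.1 and B.3, $\mathbb EF=m+o(1)$. Hence
$$C\ge\lambda m-c+\mathbb E\Delta-o(1).\tag{4}$$

**Step 1: the lower tail of $\Delta$.** Fix $w$ satisfying (1). For $y\ge0$, Lemma B.1 and Kraft's inequality give
$$\Pr\big(\exists z:\Delta_z(X)<-y\mid W=w\big)\le\sum_ze^{\lambda\varepsilon-\ell_w(z)-c-y}\le pe^{-y}.\tag{5}$$
So the negative part of $\Delta$ has mean at most $p$, and
$$\mathbb E\Delta\ge-p+2\lambda\varepsilon\sum_{t=1}^T\Pr(\Delta\ge2\lambda t\varepsilon).\tag{6}$$

**Step 2: privacy at the midpoint.** Fix $t\le T$, put $u=2t\varepsilon$, and keep $w$ fixed. The set $\mathcal S=\{z:\ell_w(z)\le B\}$ has at most $N$ elements by (1). Apply Lemma B.4 to it.

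Let $\mathcal E$ be the event that every $z\in\mathcal S$ satisfies both $\Delta_z(X)\ge0$ and $f_z(X)\ge u+\varepsilon(1-k_d)$. By (5), the first requirement fails with probability at most $p$. The second fails with probability $o(1)$, because $N$ is fixed, $k_d\to\infty$ and $\nu_d\to\nu$. Thus $\Pr(\mathcal E)\ge1-p-o(1)$.

Since $2\alpha\varepsilon t=\alpha u$, inequality (1) gives
$$1=\sum_zq_w(z|\bar X)\le e^{\alpha u}\Big(\sum_{z\in\mathcal S}q_w(z|X^z)+\sum_{z\notin\mathcal S}q_w(z|X)\Big).\tag{7}$$

**Step 3: change of measure.** On $\mathcal E$, we have $\Delta_z(X^z)\ge\lambda u$ for every $z\in\mathcal S$. Splitting according to the value of $f_z(X)$ and using part (2) of Lemma B.4,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,q_w(z|X^z)\big]\le\mathbb E\Big[\frac{\nu_d(f_z(X)+u)}{\nu_d(f_z(X))}\,\mathbf 1\{\Delta_z(X)\ge\lambda u\}\,q_w(z|X)\Big].$$
Multiply (7) by $\mathbf 1_{\mathcal E}$, take expectations, and average over $W$. The last sum in (7) contributes at most $\Pr(\ell_W(Z)>B)\le C/B$. Writing $\kappa(v)=e^{\lambda u}\nu_d(v+u)/\nu_d(v)$, we obtain
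$$1-p-o(1)\le e^{(\alpha-\lambda)u}\,\mathbb E\big[\kappa(F)\mathbf 1\{\Delta\ge\lambda u\}\big]+e^{\alpha u}C/B.\tag{8}$$

The expectation in (8) is at most $\Pr(\Delta\ge\lambda u)+\mathbb E(\kappa(F)-1)_+$. By exactness, Lemma B.3, and dominated convergence using (3),
$$\mathbb E(\kappa(F)-1)_+\le\frac1\Lambda\sum_ve^v\big(e^{\lambda u}\nu(v+u)-\nu(v)\big)_++o(1).$$
By (2), every difference in this sum is nonnegative. The right side therefore equals $e^{(\lambda-1)u}-1+o(1)$. Substituting into (8) gives
$$\Pr(\Delta\ge\lambda u)\ge G(u)-e^{\lambda u}C/B-o(1).$$

Insert this into (6) and (4). Let $b\to\infty$, then $d\to\infty$, then $B\to\infty$. Finally, let $C$ decrease to $L_{\rm bin}(I,\varepsilon,\alpha)$. ∎

## Appendix D: Proofs of Theorems 4.3 and 4.4 and Their Corollaries

All upper bounds follow from Theorem 4.2. Take $Q=(1-\delta)P_Z+\delta\,\mathrm{Unif}(\mathcal Z)$, so that $\mathbb E\,D(P_X\Vert Q)\le I-\ln(1-\delta)$, and let $\delta\to0$. Here $P_X$ means $P_x$ evaluated at $x=X$.

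**Choice of $\lambda$.** Put $\lambda=1+1/R$ with $R\ge1$. Implied constants below depend only on $\varepsilon$. By (2),
$$e^v\nu(v)=(e^{\lambda\varepsilon}-1)\,e^{-v/R}\,a(v),$$
where $0\le1-a(v)\le e^{2\varepsilon-v}$ for $v\ge0$, and $0\le a(v)\le\exp(-e^{-v})$ for $v<0$. Replacing $a(v)$ by $\mathbf 1\{v\ge0\}$ therefore changes each of the following sums by $O(1)$. Summing the geometric series gives
$$\sum_ve^{-v/R}a(v)=\frac R\varepsilon+O(1),\qquad\sum_vve^{-v/R}a(v)=\frac{R^2}\varepsilon+O(1).$$
Hence, as $R\to\infty$,
$$m=R+O(1),\qquad\ln\Lambda=\ln R+\ln\frac{e^\varepsilon-1}\varepsilon+o(1),\qquad I_\lambda=R-\ln R+O(1).$$
The quantity $I_\lambda$ is continuous in $R$. For large $I$, we can thus choose $R$ with $I_\lambda=I-1/I$, and then $R/I\to1$. Since $e^\varepsilon-1\ge\varepsilon$,
$$\lambda m=I_\lambda+\ln\Lambda+m/R\ge I+\ln I+1-o(1).\tag{9}$$

**Proof of Theorem 4.3.** Apply Proposition C.1 with $p=\beta/\alpha$. For fixed $u$, we have $G(u)\to e^{-\beta u}/\alpha$ as $I\to\infty$. The inequality $y/(e^y-1)\ge1-y/2$ gives
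$$2\varepsilon\sum_{t\ge1}e^{-2\beta t\varepsilon}=\frac{2\varepsilon}{e^{2\beta\varepsilon}-1}\ge\frac1\beta-\varepsilon.$$
Use (9), let $I\to\infty$, and then let $T\to\infty$. The limit inferior is at least
$$1+\ln\frac\beta\alpha-\frac\beta\alpha-\varepsilon+\frac1\alpha\Big(\frac1\beta-\varepsilon\Big)=g(\alpha)-\Big(1+\frac1\alpha\Big)\varepsilon\ge g(\alpha)-2\varepsilon.\qquad∎$$

**Proof of Theorem 4.4.** Fix $A>0$, and take $p=\beta$ and $T=\lfloor A/(2\beta\varepsilon)\rfloor$. Since $\beta R\to\infty$, we have $G(u)=e^{-\beta u}+o(1)$ uniformly for $0\le u\le A/\beta$. By convergence of Riemann sums,
$$2\lambda\varepsilon\sum_{t\le T}G(2t\varepsilon)=\frac{1-e^{-A}+o(1)}\beta.$$
The terms $\ln p-p-\lambda\varepsilon$ are $o(1/\beta)$. Apply Proposition C.1 and (9), and let $A\to\infty$. ∎

**Proof of Corollary 4.5.** By Theorem 4.3, a value $\alpha>1$ is admissible if $g(\alpha)+1-\gamma\le s$, and inadmissible if $g(\alpha)-2\varepsilon>s$. Values $\alpha\le1$ are inadmissible by monotonicity, since $g(\alpha)\to\infty$ as $\alpha\downarrow1$. Thus $y=1/(\alpha^*(s)-1)$ satisfies $y-\ln(1+y)=s+O(1)$. This gives $y=s+\ln s+O(1)$. ∎

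**Proof of Corollary 5.1.** For $\varepsilon_0>0$, equip binary databases with $\varepsilon_0/\varepsilon$ times the Hamming metric. Then $\varepsilon\cdot d_{\mathcal X}$-privacy is the same as $\varepsilon_0$-DP, and likewise for the compressor. Hence $L_{\rm met}(I,\varepsilon,\alpha)\ge L_{\rm bin}(I,\varepsilon_0,\alpha)$. Apply Theorem 4.3 and let $\varepsilon_0\to0$. ∎

## Appendix E: Proof of Theorem 6.1

Let $u=2t\varepsilon$ be the largest multiple of $2\varepsilon$ not exceeding $0.6\sqrt{I/\beta}$. It suffices to prove $L\ge(u-3)/4$, so assume $u>3$ and $L<C<\infty$. Put $\pi=2.5\beta u$. The hypothesis gives $\pi\le1/2$, and the choice of $u$ gives $\pi u\le0.9I$. Fix $B>0$ and put $N=\lceil e^B\rceil$.

**The mechanism.** Let $\mathcal Z=\{1,\ldots,M\}$ and $\mathcal X=\{-2t,\ldots,2t\}^M$. Two inputs are neighbors if they differ in at most $N$ coordinates, by at most one in each. Set
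$$P_x(z)\propto\exp\big((1-M^{-1/2})\varepsilon x_z\big).$$
The normalizing constants of neighbors have ratio $1+O(1/M)$. So the mechanism is $\varepsilon$-DP for large $M$.

Let the coordinates of $X$ be independent, each equal to $2t$ with probability $\rho$ and to $0$ otherwise, where
$$\frac\rho{1-\rho}=e^{-u}\frac\pi{1-\pi}.$$
By the law of large numbers, $\Pr(X_Z=2t)\to\pi$ as $M\to\infty$. On the support of $X$, the normalizing constant is at least $M$. Comparing with the uniform distribution gives $I(X;Z)\le u\Pr(X_Z=2t)$, which is at most $I$ for large $M$. Hence there is an exact $2\alpha\varepsilon$-private compressor of cost at most $C$.

**The midpoint.** Given $W=w$, put
$$\mathcal S=\{z:\ell_w(z)\le B\},\qquad\bar X=X-t\mathbf 1_{\mathcal S},\qquad X^z=X-2t\mathbf 1_{\{z\}}.$$
Then $\bar X$ is within $t$ steps of $X$ and of each $X^z$ with $z\in\mathcal S$. Thus (7) holds.

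Let $\mathcal E$ be the event that $X_z=0$ for every $z$ with $\ell_W(z)\le u-3$. There are at most $e^{u-3}$ such outputs, so $\Pr(\mathcal E^c)\le\rho e^{u-3}\le2e^{-3}\pi\le\pi/10$. Multiplying (7) by $\mathbf 1_{\mathcal E}$ and averaging gives
$$1-\pi/10\le e^{\alpha u}(\Sigma_0+\Sigma_1+C/B),\tag{10}$$
where
$$\Sigma_0=\sum_z\mathbb E\big[\mathbf 1\{X_z=0\}\,q_W(z|X^z)\big],$$
$$\Sigma_1=\sum_z\mathbb E\big[\mathbf 1\{X_z=2t,\ \ell_W(z)>u-3\}\,q_W(z|X^z)\big].$$

The input $X^z$ does not depend on $W$. Exactness therefore allows us to replace $q_W(z|X^z)$ by $P_{X^z}(z)$ in $\Sigma_0$. It follows that $\Sigma_0\to e^{-u}(1-\pi)$ as $M\to\infty$.

The law of $X^z$ given $X_z=2t$ equals the law of $X$ given $X_z=0$. With Markov's inequality, this gives
$$\Sigma_1=\frac\rho{1-\rho}\Pr\big(X_Z=0,\ \ell_W(Z)>u-3\big)\le\frac{2\pi e^{-u}C}{u-3}.$$

Let $M\to\infty$ and then $B\to\infty$ in (10). We get
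$$1-\frac\pi{10}-\beta u\le\Big(1-\frac\pi{10}\Big)e^{-\beta u}\le1-\pi+\frac{2\pi C}{u-3}.$$
Since $\beta u=0.4\pi$, this yields $C\ge(u-3)/4$. Let $C$ decrease to $L$. The bound $u\ge0.6\sqrt{I/\beta}-2\varepsilon$ completes the proof. ∎
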